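\documentclass[twocolumn,pre]{revtex4}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\defn}{\textit}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\Im}{\mathop\mathrm{Im}}

\begin{document}

\title{Closed-form spectra of regular networks built from walk-regular motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Message passing reduces the spectrum of a large regular network of motifs to a system of algebraic equations, which for edges and triangles can be solved in radicals.  We determine how much further such solutions go.  We consider networks with a locally tree-like factor graph in which every node belongs to the same collection of two or more walk-regular motifs, such as loops, cliques, or other vertex-transitive graphs.  We prove that the Galois group of the spectral density is always the full symmetric group on the branches of the solution.  The same holds for every free additive convolution of two or more finitely supported distributions, none a point mass.  We then list all unweighted networks in the class whose density can be written in radicals.  There are four families, none with more than two spectrally distinct motifs.  For networks of loops and cliques we also find the exact algebraic degree of the solution, which grows at least exponentially with the number of motif types.
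\end{abstract}

\maketitle

\section{Introduction}
The spectral density of a network is the distribution of the eigenvalues of its adjacency matrix.  For sparse networks it is seldom known as an explicit function, and the exceptions serve as reference cases for the rest of the theory.  The best known is the Kesten--McKay law for random regular graphs~\cite{Kesten59,McKay81}.  Similar formulas hold for Husimi graphs made of triangles~\cite{EKBV05} or of squares~\cite{MNB11}.

Newman~\cite{Newman19} gave a message passing method for networks assembled from arbitrary small subgraphs, or \defn{motifs}.  He used it to find the density in closed form when each node belongs to one edge and one triangle, observed that general numbers of edges and triangles lead to a quartic equation (see also~\cite{PPM24}), and suggested extending the calculations to larger motifs, longer loops in particular.

For regular networks the equations are those of free convolution~\cite{Voiculescu86} and of random walks on free products~\cite{Woess00}, and their solutions have long been known to be algebraic.  Aomoto and Kato~\cite{AK88} wrote down the curve of solutions for free products of cyclic groups, leaving its irreducibility open.  Bell, Liu, and Mishna~\cite{BLM23} bounded the degree for free products of finite groups and found the equations for several families.  Recently Watanabe~\cite{Watanabe26} obtained irreducibility and the exact degree for generic free convolutions of finitely supported distributions and for generic periodic operators on trees.  For the latter he conjectured that the generic monodromy group is the full symmetric group.  These results do not decide which networks can be solved.  An equation of high degree may still be solvable, and a statement about generic weights need not hold for any unweighted network.

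In this paper we settle the question for regular networks of walk-regular motifs on a locally tree-like factor graph.  We show, with no genericity assumption, that if the solution has degree~$N$ then its Galois group is~$S_N$ (Theorem~\ref{thm:galois}).  A formula in radicals therefore exists exactly when $N\le4$.  We calculate $N$ for every mixture of loops and cliques (Theorem~\ref{thm:degree}), and we find all cases with $N\le4$ for arbitrary unweighted walk-regular motifs (Theorem~\ref{thm:list}).  In particular, adding any third type of walk-regular motif to a regular edge--triangle network, in any numbers, destroys its solvability.

\section{Regular motif networks}
\label{sec:networks}
A motif is a finite connected graph with at least two nodes.  It is \defn{walk-regular} if the number of closed walks of each length is the same at all of its nodes~\cite{GM80}.  Vertex-transitive graphs have this property, among them the loops~$C_\ell$ and the cliques~$K_a$.  We count the edge~$K_2$ and the triangle~$K_3$ as cliques.

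In a \defn{regular motif network} each node belongs to exactly $t_i\ge1$ copies of a walk-regular motif~$H_i$, for $i=1\ldots m$.  The \defn{factor graph} joins each node to the motifs that contain it.  As in~\cite{Newman19}, we take it to be locally tree-like and pass to the limit of large size.  We assume throughout that $\sum_i t_i\ge2$, since otherwise the network is a disjoint union of motifs.

Let $\nu_i$ be the eigenvalue distribution of~$H_i$ and $k_i\ge2$ its number of distinct eigenvalues.  The motif enters the calculation only through the rational function
\begin{equation}
F_i(\omega) = \biggl[ \int \frac{d\nu_i(\lambda)}{\omega-\lambda} \biggr]^{-1}
  = \omega - \sum_{j=1}^{k_i-1} \frac{b_{ij}}{\omega-c_{ij}},
\label{eq:F}
\end{equation}
which has degree~$k_i$.  The $c_{ij}$ are real and strictly interlace the distinct eigenvalues, and the $b_{ij}$ are positive.  There is no constant term because $\nu_i$ has mean zero.  The sum $\sum_j b_{ij}$ is the variance of~$\nu_i$, which is the degree of a node in~$H_i$.  Motifs with the same eigenvalue distribution have the same~$F_i$, and we count them as a single \defn{type}, adding their multiplicities.  Thus $\nu_1\ldots\nu_m$ are distinct.

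We will often use two consequences of Eq.~\eqref{eq:F}.  First, $\Im F_i(\omega)$ has the same sign as~$\Im\omega$.  Second, $F_i'>0$ on the real line and the poles are simple.  Hence every point of $\RR\cup\{\infty\}$ has $k_i$ distinct preimages, all in $\RR\cup\{\infty\}$.

\section{Message passing}
\subsection{Spectral density}
In the method of~\cite{Newman19}, motif~$\sigma$ sends a message~$\mu_{u\sigma}$ to each of its nodes~$u$ and receives a message~$g_{\sigma u}$ in return.  These satisfy
\begin{equation}
g_{\sigma u} = \frac{1}{z-\sum_{\tau\ne\sigma}\mu_{u\tau}}, \qquad
\mu_{u\sigma} = \sum_w \prod_{v\in w} g_{\sigma v},
\label{eq:newman}
\end{equation}
where $\tau$ runs over motifs containing~$u$, $w$~over walks in~$\sigma$ from $u$ to its first return, and $v$ over the intermediate nodes of~$w$.  The equations determine the messages, order by order, as power series in~$1/z$.

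In a regular motif network the messages depend only on the type~$i$ of the motif.  Indeed, if $g_{\sigma v}=1/\omega_i$ at every node of~$\sigma$, then splitting closed walks at their returns to~$u$ shows that the second sum in~\eqref{eq:newman} is $\mu_i=\omega_i-F_i(\omega_i)$ for every~$u$.  With $h=z-\sum_i t_i\mu_i$, the first equation reads $\omega_i=h+\mu_i$, and we arrive at
\begin{align}
F_1(\omega_1) &= \ldots = F_m(\omega_m) = h, \label{eq:curve}\\
z &= h + \sum_{i=1}^m t_i(\omega_i-h). \label{eq:z}
\end{align}
The \defn{physical solution} is the one with $\omega_i=h+O(1/h)$ and $z=h+O(1/h)$ at large~$h$.  It gives the Cauchy transform $g(z)=1/h$ of the limiting eigenvalue distribution.  Apart from finitely many points, which include any delta-function peaks, the spectral density is
\begin{equation}
\rho(x) = \frac{g(x-\ii0)-g(x+\ii0)}{2\pi\ii}.
\label{eq:rho}
\end{equation}

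For general distributions~$\nu_i$, Eqs.~\eqref{eq:curve} and~\eqref{eq:z} define the free additive convolution of $t_i$ copies of each~$\nu_i$~\cite{Voiculescu86}.  Our first result holds in this generality.  Centering the $\nu_i$ only shifts~$z$, so we continue to take their means to be zero.

\begin{theorem}
\label{thm:galois}
Let $\nu_1\ldots\nu_m$ be finitely supported probability distributions on~$\RR$, each with at least two atoms, and let the $t_i$ be positive integers with $\sum_i t_i\ge2$.  Let $N$ be the degree of $g$ over~$\CC(z)$.  Then $N\ge2$ and the Galois group of $g$ over $\CC(z)$ is~$S_N$.  There are intervals on which $\rho$ is positive and analytic, and on each of them $\rho$ is an algebraic function with Galois group~$S_N$.

Consequently $\rho$ can be written in radicals if $N\le4$.  If $N\ge5$, it cannot be obtained on any such interval from rational functions by arithmetic, radicals, and the solution of equations of degree less than~$N$.
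\end{theorem}

Allowing exponentials, logarithms, and indefinite integrals in place of radicals does not help, since an algebraic function with unsolvable monodromy group is not representable by quadratures~\cite{Khovanskii14}.

The proof occupies the rest of this section.  The plan is a standard one: identify the Galois group with a monodromy group, find one transposition in it, and show that it contains all the others (see, for instance,~\cite{Harris79}).  The last two steps are usually carried out by putting parameters in general position.  Here we derive both from the signs in Eq.~\eqref{eq:F}.

\subsection{The surface of solutions}
Continue the physical solution $(\omega_1\ldots\omega_m)$ analytically in~$h$ in all possible ways.  This gives a compact connected Riemann surface~$X$ with function field $K=\CC(h,\omega_1\ldots\omega_m)$.  Let $D\le\prod_i k_i$ be the degree of $h$ on~$X$.  We do not assume that $X$ contains every solution of~\eqref{eq:curve}.

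No $F_i$ has a critical value in $\RR\cup\{\infty\}$.  Above that circle $h$ is therefore unramified, and each point of~$X$ is determined by its coordinates~$\omega_i$, all of which are real or infinite.  The physical solution has real Laurent coefficients, so complex conjugation of the coordinates acts on~$X$.  Its fixed set is
\begin{equation}
X_0 = h^{-1}(\RR\cup\{\infty\}),
\end{equation}
and it interchanges the open sets $X_+$ and $X_-$ on which $\Im h$ is positive and negative.  The function~$z$ is real or infinite on~$X_0$.

When $h$ is finite so are all the~$\omega_i$, so the poles of~$z$ lie among the $D$ points with $h=\infty$.  At such a point let $I$ be the set of indices for which $\omega_i$ is finite.  The other coordinates are $h+O(1/h)$, and Eq.~\eqref{eq:z} gives
\begin{equation}
z = \Bigl( 1-\sum_{i\in I} t_i \Bigr) h + O(1).
\label{eq:poles}
\end{equation}
All poles of $z$ are thus simple.  The coefficient of~$h$ is positive at the physical point~$P$, where $I$ is empty, and negative at every other pole.

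For now we let $N$ denote the number of poles, which is the degree of $z$ on~$X$.  We will see in Section~\ref{sec:density} that it is also the degree of~$g$.  Moving $z$ around closed paths that avoid its critical values permutes the $N$ points above it.  The resulting monodromy group~$\Gamma$ is the Galois group of the normal closure of $K$ over~$\CC(z)$.

\subsection{The upper band edge}
\label{sec:edge}
Removing the points with $h=\infty$ from $X_0$ leaves $D$ disjoint arcs, each parametrized by $h\in\RR$.  On one of them, the \defn{top arc}, every $\omega_i$ is the largest solution of $F_i(\omega_i)=h$.  This arc is the continuation of the physical solution from $h=+\infty$.

To the right of its last pole $F_i$ has $F_i'>0$ and $F_i''<0$.  On the top arc, therefore, $d^2\omega_i/dh^2>0$, and so $d^2z/dh^2>0$.  Moreover $z\sim h$ as $h\to+\infty$ and $z\sim(1-\sum_i t_i)h$ as $h\to-\infty$, so $z\to+\infty$ at both ends.  Hence $z$ has a nondegenerate minimum~$E$ on this arc, at some $h=h_*$.  This is the usual description of the upper edge of the spectrum~\cite{Woess00}.  What we need to know is that no other branches meet at $z=E$.

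On any other arc, each $\omega_i(h_*)$ is at most its value on the top arc, and at least one is smaller.  So $z(h_*)<E$ on that arc.

Each of the $N$ poles is approached by two ends of arcs, one with $h\to+\infty$ and one with $h\to-\infty$.  By Eq.~\eqref{eq:poles}, $z\to+\infty$ along exactly one of the two.  There are thus $N$ ends at which $z\to+\infty$, of which $N-2$ are not on the top arc.  Between each of these ends and the point $h=h_*$ of its arc, $z$~takes the value~$E$.  These open half-arcs are disjoint, so we have found $N-2$ distinct solutions of $z=E$ besides the double solution on the top arc.

Since $z$ has degree~$N$, there are no more solutions and these $N-2$ are simple.  A small circuit around $E$ therefore acts as a transposition.

\subsection{Counting solutions in the upper half-plane}
For every $z$ with $\Im z>0$, exactly one of the $N$ points above~$z$, counted with multiplicity, lies in~$X_+$.  This is a form of the familiar uniqueness of subordination functions (see~\cite{BB07}), and it is easily checked directly.  No point above such a~$z$ lies on~$X_0$, so the count is constant on the upper half-plane.  For $z$ large and imaginary there is one point near each pole, and by Eq.~\eqref{eq:poles} only the one near~$P$ has $\Im h>0$.

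This count forces $\Gamma=S_N$.  Call two points above the same noncritical value of~$z$ \defn{linked} if they are equal or if some closed path interchanges them while fixing the other $N-2$.  This is an equivalence relation, because conjugating one transposition by another that overlaps it gives the third transposition of the same three points.  It is preserved by continuation along paths and by complex conjugation.  Since $X$ is connected, all classes have the same size~$r$, and by Section~\ref{sec:edge} we have $r\ge2$.

The classes form a connected covering of degree $N/r$ of the $z$-sphere with its critical values removed.  Filling in the punctures gives a compact Riemann surface~$Y$ and a factorization of~$z$,
\begin{equation}
X \stackrel{\phi}{\longrightarrow} Y \longrightarrow \CC\cup\{\infty\},
\end{equation}
in which $\phi$ has degree~$r$.  Conjugation descends to an antiholomorphic involution $y\mapsto\bar y$ of~$Y$.  Let $Y_0$ be its fixed set.  By a classical theorem of Klein, the complement of the fixed set of such an involution has at most two connected components~\cite{GH81}.  (It is a double cover of the interior of the quotient surface, which is connected.)

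For $y\notin Y_0$ let $n(y)$ be the number of points of $\phi^{-1}(y)$ in~$X_+$, counted with multiplicity.  Since $\phi(X_0)\subseteq Y_0$, no point of $\phi^{-1}(y)$ lies on~$X_0$.  Hence $n$ is locally constant, so it takes at most two values, and
\begin{equation}
n(\bar y) = r-n(y).
\end{equation}
Now choose a noncritical $z$ with $\Im z>0$.  The $N/r$ points of~$Y$ above it lie outside~$Y_0$, and their values of~$n$ sum to~1.  One of them has $n=1$.  If $N/r\ge2$, another has $n=0$, and the conjugate of that point has $n=r$.  But $0$, $1$, and~$r$ are three different values.  We conclude that $r=N$, so $\Gamma$ contains every transposition and is~$S_N$.

\subsection{From the messages to the density}
\label{sec:density}
Because $S_{N-1}$ is a maximal subgroup of~$S_N$, no field lies strictly between $\CC(z)$ and~$K$.  On the physical solution, $h-h_*$ behaves as a positive multiple of $\sqrt{z-E}$ as $z$ decreases to~$E$.  So $g=1/h$ is not rational in~$z$.  It therefore generates~$K$, and has degree~$N$ and Galois group~$S_N$.  The same expansion shows that $\rho(x)>0$ just below~$E$.

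Let $g_1\ldots g_N$ be the branches of~$g$.  Where $\rho$ is positive, Eq.~\eqref{eq:rho} expresses $2\pi\ii\rho$ as the difference of two distinct branches.  Its conjugates are all the differences $g_j-g_l$.  These generate the whole splitting field, since
\begin{equation}
Ng_j=\sum_l g_l+\sum_l(g_j-g_l)
\end{equation}
and the first sum is a rational function.  So $\rho$ too has Galois group~$S_N$.

For $N\le4$ this group is solvable.  On the other hand, consider a tower of fields built by adjoining radicals and roots of equations of degree less than~$N$.  Every composition factor of the Galois group of its normal closure is cyclic or is a quotient of a subgroup of~$S_{N-1}$.  For $N\ge5$ the simple group $A_N$ is neither, so the tower cannot contain~$\rho$.  This proves Theorem~\ref{thm:galois}.

\section{The degree of the solution}
Solvability is now a matter of counting poles.  Let $e_i$ be the degree of $K$ over the subfield generated by $h$ and the $\omega_j$ with $j\ne i$.  The map that forgets the coordinate~$\omega_i$ has degree~$e_i$ and is unramified above $h=\infty$.  Its fiber through~$P$ consists of $P$ and the points with $I=\{i\}$, so there are $e_i-1$ of the latter.  By Eq.~\eqref{eq:poles}, a point with $h=\infty$ fails to be a pole of~$z$ exactly when $I=\{i\}$ and $t_i=1$.  Therefore
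\begin{equation}
N = D - \sum_{i:\,t_i=1} (e_i-1).
\label{eq:Ngeneral}
\end{equation}
If $X$ contains all solutions of~\eqref{eq:curve}, then $D=\prod_i k_i$ and $e_i=k_i$, and this becomes
\begin{equation}
N = \prod_{i=1}^m k_i - \sum_{i:\,t_i=1} (k_i-1).
\label{eq:N}
\end{equation}
This is the situation for generic distributions~\cite{Watanabe26}.  It can fail for special ones, for example when $F_2=F_1\circ f$ with $f$ rational, so unweighted networks need a separate argument.

\subsection{Loops and cliques}
\begin{theorem}
\label{thm:degree}
Equation~\eqref{eq:N} holds for every regular motif network whose types are cliques, with $k_i=2$, and loops $C_\ell$ with $\ell\ge4$, with $k_i=\lfloor\ell/2\rfloor+1$.  In particular, $N\ge2^m-m$ for these networks.
\end{theorem}

We must show that moving $h$ around closed paths permutes the tuples of solutions of~\eqref{eq:curve} transitively.  For the clique~$K_a$,
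\begin{equation}
F(\omega) = \omega - \frac{a-1}{\omega-a+2},
\label{eq:clique}
\end{equation}
with critical values $a-2\pm2\ii\sqrt{a-1}$.  Different cliques share no critical value, so the two roots of each can be interchanged without moving the roots of the other cliques.

The loop $C_\ell$ has characteristic polynomial $\chi=2\cosh\ell\theta-2$, where $\omega=2\cosh\theta$.  Hence $F=\ell\chi/\chi'=2\sinh\theta\tanh(\ell\theta/2)$, and differentiation gives
\begin{equation}
(\omega^2-4)F' = \omega F + \tfrac12\ell\,(\omega^2-4-F^2).
\label{eq:riccati}
\end{equation}
A critical point~$\omega$ with critical value~$h$ thus satisfies
\begin{equation}
\ell\omega^2 + 2h\omega - \ell(h^2+4) = 0.
\end{equation}
We know that $\Im\omega$ and $\Im h$ are nonzero and have the same sign.  The other root of this quadratic, $-\omega-2h/\ell$, lies in the opposite half-plane and cannot be a preimage of~$h$.  So each critical value comes from just one critical point.  That point is simple, because differentiating~\eqref{eq:riccati} gives $(\omega^2-4)F''=h+\ell\omega\ne0$ there.  Thus $F$, of degree~$k$, has $2k-2$ distinct critical values, each acting as a transposition.  Its monodromy group is transitive and generated by transpositions, so it is~$S_k$.

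The loops $C_{2k-2}$ and $C_{2k-1}$ have the same~$k$, and we distinguish them by the sum of their critical values.  Near a pole~$c$ write $F=-b/(\omega-c)+\alpha+\ldots$.  Comparing coefficients of $1/(\omega-c)$ in~\eqref{eq:riccati} gives $2bc=-bc+\ell b\alpha$, so $\alpha=3c/\ell$.  The function $FF''/F'$ has residue $-2\alpha$ at~$c$ and residue $F(\omega)$ at each critical point, and is $O(\omega^{-2})$ at infinity.  The critical values therefore sum to $(6/\ell)\sum c$.  Since $F=\omega+O(1/\omega)$, the sum of the poles equals the sum of the distinct eigenvalues, which is $0$ for even~$\ell$ and $1$ for odd~$\ell$.  Each of the two loops thus has a critical value that the other lacks.  Their joint monodromy group contains a transposition in either factor alone and projects onto both factors, so it is $S_k\times S_k$.

Finally we add the motifs in order of increasing~$k$, starting from the cliques.  Suppose the action on tuples of roots with $k_i<k$ is transitive, where $k\ge3$.  The monodromy group~$\Lambda$ of the types with $k_i=k$, if there are any, is $S_k$ or $S_k\times S_k$.  The paths that fix all earlier roots give a normal subgroup $\Lambda'$ of~$\Lambda$, and $\Lambda/\Lambda'$ is a quotient of the earlier monodromy group.

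If $\Lambda'$ met a factor~$S_k$ trivially, then $S_k$ would be a quotient of a subgroup of a product of smaller symmetric groups.  This is excluded by derived length for $k=3,4$ and by the composition factor~$A_k$ for $k\ge5$.  So $\Lambda'$ contains a nontrivial normal subgroup of each factor, and every such subgroup is transitive.  Hence $\Lambda'$ is transitive on tuples of the new roots.  This completes the induction and proves Eq.~\eqref{eq:N}.  The bound $N\ge2^m-m$ follows on expanding $\prod_i[1+(k_i-1)]$.

\subsection{General motifs}
For arbitrary motifs we do not prove Eq.~\eqref{eq:N}, but we can still decide exactly when $N\le4$.  Recall that a connected regular graph has $k=2$ if and only if it is a clique, and $k=3$ if and only if it is strongly regular and not a clique.

\begin{theorem}
\label{thm:list}
The spectral density of a regular motif network, as defined in Section~\ref{sec:networks}, can be written in radicals if and only if the network appears in Table~\ref{tab:list}.  In particular, this is never possible with three or more types of motif.
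\end{theorem}

\begin{table}
\begin{tabular}{lll}
\hline
Motif types & Multiplicities & $N$ \\
\hline
One type, $k_1\le4$ & any $t_1\ge2$ & $k_1$ \\
Two cliques & any $t_1,t_2$ & $4-\delta_{t_1,1}-\delta_{t_2,1}$ \\
Clique and $k_2=3$ & any $t_1$; $t_2=1$ & $4-\delta_{t_1,1}$ \\
Clique and $k_2=4$ & $t_1=t_2=1$ & $4$ \\
\hline
\end{tabular}
\caption{All regular networks of walk-regular motifs whose spectral density can be written in radicals.  Here $k_i$ is the number of distinct eigenvalues of motif~$i$ and $t_i$ is the number of copies of it at each node.}
\label{tab:list}
\end{table}

For one type, $N=D=k_1$ and there is nothing more to prove.  In general, each field $\CC(\omega_i)$ has degree $k_i$ over~$\CC(h)$.  If $\CC(\omega_i)\subseteq\CC(\omega_j)$, then $\omega_i=f(\omega_j)$ for a rational function~$f$ with
\begin{equation}
F_j = F_i\circ f, \qquad f(\omega)=\omega+O(1/\omega).
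\label{eq:compose}
\end{equation}
If $f$ had degree~1 it would be the identity, and $\nu_i$ would equal~$\nu_j$.  So the fields $\CC(\omega_i)$ are distinct, and any two of them generate a field of degree at least~4 over~$\CC(h)$.

\textit{Three or more types.}  Any three of the fields generate a field of degree at least~5.  Suppose instead that they lie in a field~$L$ of degree~4.  At most one equals~$L$, so two are quadratic.  For these $F=\omega-b/(\omega-c)$, with critical values $c\pm2\ii\sqrt b$.  Either critical value determines~$F$, so the two pairs are disjoint.  Then $L$ is biquadratic, and its third quadratic subfield is branched at four points and has genus one.  Neither that subfield nor $L$ is a rational function field, which leaves no candidate for the third~$\CC(\omega_i)$.

Now let $J$ be the set of indices with $e_i\ge2$, and let $D'$ be the degree over $\CC(h)$ of the field generated by the remaining coordinates.  Adjoining the $\omega_i$ with $i\in J$ one at a time multiplies the degree by at least $e_i$ at each step.  Equation~\eqref{eq:Ngeneral} then gives
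\begin{equation}
N \ge D'\prod_{i\in J} e_i - \sum_{i\in J}(e_i-1).
\end{equation}
Let $m\ge3$.  For $|J|=0,1,2$ we have $D'\ge5,4,2$ respectively, and hence $N\ge5,7,6$.  For $|J|\ge3$ we have $N\ge2^{|J|}-|J|\ge5$.  This disposes of all networks with three or more types.

\textit{Two types.}  Take $k_1\le k_2$, so that $e_1=D/k_2$ is at most $e_2=D/k_1$, and
\begin{equation}
N \ge k_1e_2 - e_1 - e_2 + 2.
\label{eq:two}
\end{equation}
If $D=k_1k_2$, Eq.~\eqref{eq:N} applies.  It gives $N\ge(k_1-1)(k_2-1)+1$, and the cases with $N\le4$ are the last three rows of Table~\ref{tab:list}.  Suppose then that $D<k_1k_2$, that is, $e_1<k_1$.

If $e_1=1$, then $F_2=F_1\circ f$ as in~\eqref{eq:compose}, with $f$ of degree $e_2\ge2$, and $N\ge(k_1-1)e_2+1$.  This is at least~5 unless $H_1$ is a clique and $f$ has degree 2 or~3.  We show in the Appendix that no motif $H_2$ has this form.  In particular, every network in the last three rows of the table does have $D=k_1k_2$.

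If $e_1\ge2$, then $k_1\ge3$ and~\eqref{eq:two} gives $N\ge(k_1-2)e_2+2$.  So $N\le4$ requires $k_1=k_2=3$ and $e_1=e_2=2$.  In that case the curve $F_1(\omega_1)=F_2(\omega_2)$, of bidegree $(3,3)$, consists of the image of~$X$, of bidegree $(2,2)$, and the graph of a M\"obius transformation.  The graph is the only component of its bidegree, so it is defined over~$\mathbb{Q}$.  It avoids $(\infty,\infty)$, which is a smooth point of the curve lying on~$X$.  It therefore takes $\omega_2=\infty$ to a finite rational pole of~$F_1$.  Both finite poles $c_1,c_2$ of $F_1$ are then rational.  They are eigenvalues of $H_1$ with one node removed, so they are integers.

They are also less than the largest eigenvalue of~$H_1$, which is its node degree $d=b_1+b_2$.  The distinct positive integers $d-c_1$ and $d-c_2$ are not both~1, so
\begin{equation}
F_1(d) = d-\frac{b_1}{d-c_1}-\frac{b_2}{d-c_2} > 0.
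\end{equation}
But $F_1$ vanishes at every eigenvalue.  This contradiction completes the proof of Theorem~\ref{thm:list}.

\section{Examples}
\subsection{Solvable networks}
The second row of Table~\ref{tab:list} contains the edge--triangle networks.  With one edge and one triangle per node, $N=2$, which is the case solved in~\cite{Newman19}.  If exactly one of the two multiplicities is~1, the quartic mentioned there reduces to a cubic.  If both exceed~1, it has Galois group~$S_4$.  Among networks containing both motifs, Newman's example is thus the only one that can be solved by square roots alone.

The equations for the other rows are easily written down.  For one type we have $z=t_1\omega-(t_1-1)F_1(\omega)$ and $g=1/F_1(\omega)$.  For $t_1$ copies of the clique~$K_a$ and one copy of~$H_2$, the message $\mu$ from a clique satisfies
\begin{equation}
\mu\,\bigl[ F_2(z-t_1\mu)+\mu-a+2 \bigr] = a-1,
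\label{eq:oneclique}
\end{equation}
and $g=1/F_2(z-t_1\mu)$.  With one edge and one square per node, for instance, $\omega=z-\mu$ obeys
\begin{equation}
z\omega^3-(z^2+1)\omega^2+2(z^2-1)=0,
\end{equation}
and $g=(\omega^2-2)/(\omega^3-4\omega)$.  In the same way one can solve any number of triangles together with one Petersen graph, or one edge together with one cube.  Equations of this kind are familiar from work on free products~\cite{Woess00,BLM23}.  The content of Theorem~\ref{thm:list} is that the list is complete.

\subsection{Unsolvable networks}
If each node belongs to one edge and one loop of length~$\ell$, then $N=\lfloor\ell/2\rfloor+1$.  The direct extension of Newman's example to longer loops is therefore solvable for $\ell\le7$ and for no larger~$\ell$.  At $\ell=8$, Eq.~\eqref{eq:oneclique} becomes
\begin{equation}
(z^2-z\omega-1)(\omega^4-4\omega^2+2) = 2\omega(z-\omega)(\omega^2-3),
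\end{equation}
a quintic with group~$S_5$, although every node has degree only three.  The Husimi graphs of~\cite{MNB11}, with any number $t_1\ge2$ of $\ell$-loops per node, have the same~$N$ and the same threshold.

Small motifs also give unsolvable networks.  One edge and two squares per node have $N=5$, as do one edge, one triangle, and one~$K_4$.  With one edge and one loop of each length from 3 to~8, a network in which every node has degree~13, Eq.~\eqref{eq:N} gives $N=2880-16=2864$.  Any algebraic formula for its density requires the solution of an equation of at least this degree.

\section{Conclusions}
We have shown that, for a regular network of walk-regular motifs on a locally tree-like factor graph, the message passing solution has the largest Galois group that its degree allows.  There is no choice of motifs or multiplicities for which the solution has high degree but can be reached through a sequence of simpler equations.  The networks that can be solved in radicals form the four families of Table~\ref{tab:list}, and the quartic of the edge--triangle networks is already the highest solvable degree.  These results concern explicit formulas only, and place no limit on the accuracy of numerical solutions.

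Two questions remain open.  We do not know whether Eq.~\eqref{eq:N} holds for all collections of unweighted walk-regular motifs.  Nor do our arguments cover motifs that are not walk-regular or networks with several classes of node, the latter being the setting of Watanabe's conjecture~\cite{Watanabe26}.  In those cases there need not be a single function like~$h$ whose reality forces all the messages to be real.

\appendix
\section{Compositions with a clique}
Here we show that no walk-regular motif~$H$ satisfies $F_H=F_{K_a}\circ f$ with $a\ge2$ and $f(\omega)=\omega+O(1/\omega)$ rational of degree 2 or~3.  Suppose that one does, and let $d$ be its node degree.

The Laurent series of~$f$ at infinity has rational coefficients, so $f$ is defined over~$\mathbb{Q}$.  Since $F_H$ and $F_{K_a}$ preserve the sign of the imaginary part, so does~$f$, and hence $f$ has the form of the right-hand side of~\eqref{eq:F}.  Its finite poles are poles of~$F_H$, so they are algebraic integers less than~$d$.  Comparing terms in $1/\omega$ gives $f=\omega-b/\omega+\ldots$, where $b=d-a+1$ is a positive integer.  Also
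\begin{equation}
\frac{1}{F_H} = \frac1a\,\frac{1}{f-a+1} + \frac{a-1}{a}\,\frac{1}{f+1}.
\label{eq:split}
\end{equation}
Since $f$ increases from $-\infty$ to $+\infty$ to the right of its last pole, the largest eigenvalue~$d$ satisfies $f(d)=a-1$.

We describe an eigenvalue~$\lambda$ by $y=d-\lambda\in[0,2d]$.  The two terms of~\eqref{eq:split} divide the spectrum into two probability distributions $\pi$ and~$\pi'$ with disjoint supports, each having $\deg f$ atoms.  Both have variance~$b$, and their means are $b$ and $M=d+1=a+b$ respectively.  Each support is closed under algebraic conjugation.  Conjugate atoms have equal mass, because conjugate eigenvalues have equal multiplicity.  Finally, $\pi$~has an atom at zero, while the average of $1/y$ under $\pi'$ is $1/[f(d)+1]=1/a$.

\textit{The distribution $\pi'$.}  The average of $(y-M)^2/y$ under~$\pi'$ is $M^2/a-M=Mb/a$, which exceeds the variance.  The smallest atom therefore satisfies $0<y_1<1$ and, being an algebraic integer, is irrational.  Its mass~$p$ obeys
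\begin{equation}
p \le \frac{b}{(M-y_1)^2} < \frac{M-2}{(M-1)^2} \le \frac14 .
\end{equation}
Thus $y_1$ and its conjugates cannot carry all the mass.  It follows that $\deg f=3$, and that the atoms are $y_1$, one conjugate~$y_2$, and an integer $r=M+j$.

Put $u=M-y_1>M-1$ and $v=M-y_2\ge2-M$, so that $u+v>0$.  The mean gives $(1-2p)j=p(u+v)$, so $j\ge1$ and $p=j/(u+v+2j)$.  The variance gives
\begin{equation}
b = \frac{j}{u+v+2j}\,\bigl[ u^2+v^2+j(u+v) \bigr],
\end{equation}
which increases with~$j$.  If $j\ge2$, then with $U=u+2$ and $V=v+2$,
\begin{equation}
b \ge 2\,\frac{U^2+V^2}{U+V}-4 \ge \tfrac32U-4 > M-2.
\end{equation}
Here we have used $(U^2+V^2)/(U+V)\ge(2\sqrt2-2)U$, valid when $U$ and $U+V$ are positive, and $U>M+1$.  Since $b=M-a\le M-2$, we must have $j=1$.

Write $s=y_1+y_2$ and $q=y_1y_2$, both positive integers, and $B=b+1=r-a$.  Then $p=1/(2r-s)$, and the second moment of $\pi'$ about~$r$, which is~$B$, gives
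\begin{equation}
B(2r-s) = 2r^2-2rs+s^2-2q.
\label{eq:second}
\end{equation}

\textit{The function $f$.}  In the variable $y=d-\omega$, let the poles of~$f$ be the roots of $Q(y)=y^2-Sy+w$, where $S$ and $w$ are positive integers.  The condition $f=a-1$ at $y=0$ fixes
\begin{equation}
f = d-y-b\,\frac{w-y}{Q(y)}.
\end{equation}
The two residues have the same sign, so $w$ lies strictly between the roots of~$Q$.  Hence $Q(w)<0$, which means that the integer $\epsilon=S-1-w$ is at least~1.  The atoms of $\pi'$ are the solutions of $f=-1$, so
\begin{equation}
(y-M)Q(y)-b(y-w) = (y-r)(y^2-sy+q).
\end{equation}
Comparing coefficients gives $S=s+1$, $w+a=q+s$, and $aw=rq$.  Consequently
\begin{equation}
\epsilon=s-w=a-q, \quad a(s-a)=Bq, \quad q<w<s.
\end{equation}
Substituting these and $r=a+B$ into~\eqref{eq:second} yields
\begin{equation}
2B\epsilon = s(B-s)+2q.
\label{eq:key}
\end{equation}

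\textit{The distribution $\pi$.}  Its atoms are the roots of $(y-b)Q(y)-b(y-w)$.  The two nonzero ones, $\beta$~and~$\beta'$, are thus the solutions of
\begin{equation}
(y-B)(y-s)=\epsilon.
\end{equation}
They are either integers or conjugate irrationals.

If they are integers, the larger exceeds both $B$ and~$s$, so $\epsilon\ge1+|B-s|$.  Then $q<w=s-\epsilon<B$, and~\eqref{eq:key} gives $\epsilon<1+s(B-s)/(2B)\le1+|B-s|$, a contradiction.

If they are conjugate, they have equal mass.  The ratio of the second moment of~$\pi$ to its mean, which is $(b^2+b)/b=B$, is then $(\beta^2+\beta'^2)/(\beta+\beta')$.  This gives $2\epsilon=s(B-s)$.  Since $0<\epsilon<s$, we have $B-s=1$, so $s=b$.  Equation~\eqref{eq:key} now gives $q=b\epsilon\ge s$, contradicting $q<s$.  Hence no such motif exists.

\end{document}
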